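# Online Clustering Without Randomness: A Lower Bound of k, Tight on the Line and for Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms for online k-means clustering in the unit box of $\mathbb R^d$. Rom showed that a randomized algorithm can match the loss OPT of the best $k$ centers in hindsight up to $\tilde O(\sqrt T)$, and that *Follow The Leader* (FTL) cannot. We ask for the smallest factor $\alpha$ for which some deterministic algorithm has loss at most $\alpha\cdot\mathrm{OPT}+o(T)$.

We show that an algorithm with $m\ge k$ centers needs $\alpha\ge m/(m-k+1)$, which is the Sleator–Tarjan paging ratio. In particular, $k$ centers need a factor of $k$.

Our main result is that this bound is exact on the line for all $k$ and $m$, and exact in every dimension once $m/(m-k+1)$ exceeds a very large absolute constant. For $m=k$ and all $k$ and $d$, the optimal factor lies between $k$ and $(\sqrt{k+1}+\sqrt2)^2$. The algorithms take exponential time, and rest on a dimension-free piercing theorem for Euclidean balls.

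Finally, we give examples with $k=3$ on which FTL has linear regret although the stream is well separated and balanced. They refute two stability statements of Rom's dissertation in their general form.

# 1 Introduction

## 1.1 Structure of the Paper

This section states the question and the main theorem. Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the lower bound, and Section 5 treats separated streams. Section 6 gives the algorithm and reduces its analysis to piercing balls. Section 7 proves the exact piercing bound, and Section 8 concludes.

### 1.1.1 Account of Work

Several ingredients are borrowed. The adversary that requests an uncovered point comes from paging [4]. Deterministically rounding a no-regret learner is the approach of [7]. Scanning balls by increasing radius is standard for center problems [6, 11]. Lemma 6.3 is a weighted form of Blichfeldt's inequality [10], and the count over scales in Lemma 7.4 resembles size bounds for pair decompositions [13]. The main new ingredient is the argument of Section 7.

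## 1.2 Deterministic Online Algorithms

In online clustering, an algorithm commits to a set of centers, sees the next point, and pays the squared distance from that point to the nearest center. Rom [1] obtains regret $\tilde O(\sqrt T)$ using multiplicative weights over a grid, and gives a faster algorithm with loss $(1+\varepsilon)\mathrm{OPT}+\tilde O(\sqrt T)$. Both algorithms sample their centers at random. The deterministic algorithm considered there, FTL, is shown to have linear regret.

This leaves the question of how much of these guarantees survives without randomness. The question also concerns the strongest adversary listed in [1], the adaptive offline one. That adversary knows the random bits, so it faces a deterministic algorithm.

We allow the algorithm $m\ge k$ centers, and compare it with the best $k$ centers. Let $\alpha^*(k,m,d)$ be the infimum of the factors $\alpha$ for which a deterministic algorithm has loss at most $\alpha\cdot\mathrm{OPT}+o(T)$, uniformly over streams of length $T$. Write

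$$\alpha_{k,m}=\frac{m}{m-k+1},\qquad \beta_{k,m}=\frac{m+1}{m-k+1},\qquad \alpha_0=10^{16}.$$

**Theorem 1.1.** *Let $1\le k\le m$ and $d\ge1$.*

*(a) $\alpha^*(k,m,d)\ge\alpha_{k,m}$.*

*(b) If $d=1$, or if $\alpha_{k,m}\ge\alpha_0$, then $\alpha^*(k,m,d)=\alpha_{k,m}$.*

*(c) In all cases, $\alpha^*(k,m,d)\le\min\{2\beta_{k,m},\ (\sqrt{\beta_{k,m}}+\sqrt2)^2\}$.*

*Each upper bound $\alpha$ is attained with additive term $O(\alpha d\sqrt{kdT\log T})$, using $T^{O(md)}$ operations per step.*

In the model of [1], where $m=k$, the best deterministic factor is therefore exactly $k$ on the line. It is exactly $k$ in every dimension when $k\ge\alpha_0$. We have not optimized $\alpha_0$, and we do not determine the exact value when $d\ge2$ and $\alpha_{k,m}<\alpha_0$.

# 2 Related Work

## 2.1 Related Problems

**Paging and the k-Server Problem.** Sleator and Tarjan [4] showed that deterministic paging with a cache of size $m$, against an offline cache of size $k$, has competitive ratio $m/(m-k+1)$. Manasse et al. [5] introduced the k-server generalization. In these problems the algorithm sees the request and then pays to move. In ours it moves for free, acts before the request, and competes with a fixed solution.

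**Stochastic Clustering.** Harris et al. [6, Section 6] ask for a fixed set of centers that serves every client nearly as well as a given random set of $k$ centers does in expectation. They call this *determinization*. For unsquared distances in general metrics they obtain a factor $k+2$ with $k$ centers, and a lower bound of $\beta_{k,m}$ with $m$ centers. Our Theorem 6.1 is a determinization result for squared Euclidean distances.

## 2.2 Online k-means Clustering Variants

**Online k-means Clustering.** The formulation is due to Dasgupta [3]. The main results of [1] appear in Cohen-Addad et al. [2]. Gogate et al. [9] revisit the problem using random projections, for streams chosen independently of the projection.

**Dynamic k-Clustering.** The closest online result is that of Fotakis et al. [7]. They work in a finite metric, where a batch of clients arrives in each round and the loss is a norm of their distances to the centers. They give a polynomial-time deterministic algorithm with factor $6k$, and a deterministic lower bound of $k+1$.

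**Clustering with Movement Costs.** Coester et al. [8] give $O(k)$-competitive algorithms for a model in which requests are seen first, moving the centers is costly, and the comparator may move.

# 3 Preliminaries And Notation

The stream is $x_1,\dots,x_T\in[0,1]^d$, with $T\ge2$ known to the algorithm. For a set $C$ of centers, $\ell(C,x)=\min_{c\in C}\|x-c\|^2$. At step $t$ the algorithm chooses a set $C_t$ of at most $m$ centers as a function of $x_1,\dots,x_{t-1}$. We write

$$L_T=\sum_{t=1}^T\ell(C_t,x_t),\qquad \mathrm{OPT}=\min_{|C|\le k}\sum_{t=1}^T\ell(C,x_t).$$

The regret is $L_T-\mathrm{OPT}$. FTL plays an optimal set of $k$ centers for the points seen so far.

The closed ball with center $x$ and radius $R$ is $B(x,R)$. A set *pierces* a family of balls if it meets each of them. The *piercing number* $\tau$ of the family is the smallest size of such a set.

Throughout, $Z$ is a random nonempty set of at most $k$ points that takes finitely many values. Given $Z$ and $\alpha\ge1$, the ball $B(x,R)$ is *admissible* if

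$$\mathbb E\,\ell(Z,x)<R^2/\alpha .$$

# 4 Lower Bound for Deterministic Online Clustering

An algorithm can serve two requested locations from their midpoint, which halves the ratio obtained from equidistant locations. We remove this advantage by spacing the locations geometrically.

**Theorem 4.1.** *Let $0\le\alpha<\alpha_{k,m}$. For every deterministic algorithm and every $T$, there is a stream on a line with $L_T-\alpha\cdot\mathrm{OPT}\ge cT$, where $c>0$ depends only on $\alpha$, $k$ and $m$.*

*Proof.* Choose $\lambda\in(0,1/4]$ with $\alpha<(1-2\lambda)^2\alpha_{k,m}$. On the first coordinate axis take

$$z_0=0,\quad r_0=2\lambda^m,\qquad z_i=\lambda^{m-i},\quad r_i=(1-2\lambda)z_i\quad(1\le i\le m).$$

The $m+1$ open balls with centers $z_i$ and radii $r_i$ are disjoint. At each step one of them contains no center of the algorithm, and the adversary presents the corresponding $z_i$. If $z_i$ is presented $n_i$ times, then $L_T\ge\sum_i n_ir_i^2\ge r_0^2T$.

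Consider the centers consisting of $z_0$ and a uniformly random $(k-1)$-subset of $\{z_1,\dots,z_m\}$. Each $z_i$ with $i\geq 1$ is omitted with probability $1/\alpha_{k,m}$, and then costs at most $z_i^2$. Hence

$$\mathrm{OPT}\le\frac1{\alpha_{k,m}}\sum_{i\ge1}n_iz_i^2\le\frac{L_T}{(1-2\lambda)^2\alpha_{k,m}}.$$

So $L_T-\alpha\cdot\mathrm{OPT}$ is at least a fixed positive fraction of $L_T$. □

This proves Theorem 1.1(a).

# 5 Follow The Leader on Stable Streams

Theorems 6.2 and 6.3 of [1] assert that FTL has logarithmic regret when the optimal partition of the stream is separated and balanced. They use the following conditions.

- The stream is *$\gamma$-hard separated* if $\gamma\|p-p'\|<\|p-q\|$ whenever $p,p'$ lie in one optimal cluster and $q$ in another.
- It is *round robin* if any $k$ consecutive points include one from each optimal cluster.
- It is *uniform $\rho$-well balanced* if, for each $t>k\rho$, every optimal cluster has between $t/(k\rho)$ and $\rho t/k$ of the first $t$ points.

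The first theorem assumes a round robin stream and $\gamma=1$. The second assumes $\rho$-balance and sufficiently large $\gamma$. It is proved there for clusters of equal diameter, with the suggestion that the general case is similar. Both statements fail when the diameters differ.

**Theorem 5.1.** *Let $k=m=3$, $d=1$ and $\gamma\ge1$. For infinitely many $T$:*

*(a) FTL has regret $\Omega(T/\gamma^2)$ on some $\gamma$-hard separated, round robin stream.*

*(b) Every deterministic algorithm has regret $\Omega(T/\gamma^2)$ on some $\gamma$-hard separated, uniform $3$-well balanced stream.*

*Proof.* Let $s=1/(8\gamma)$. We use a left pair $u_1=0$, $u_2=s$ and a right pair $u_3=1-s'$, $u_4=1$, where $s'\in\{s,\sqrt2s\}$. With three centers, two locations must share a center. Merging locations at distance $D$ with counts $p$ and $q$ costs $D^2pq/(p+q)$.

In every prefix considered below, each location holds at least a twelfth of the points. A merge across the pairs then costs at least $1/96$ per point of the prefix, while merging the left pair costs at most $s^2/4\le1/256$ per point. So an optimal partition merges one pair and leaves two singletons, and it is $\gamma$-hard separated.

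(a) Take $s'=\sqrt2s$, repeat the sequence $u_1,u_3,u_2,u_1,u_4,u_2$, and measure costs in units of $s^2$. After $3n+1$ points with $n\ge2$, merging the left pair costs

$$\frac{n(n+1)}{2n+1}\in\Big(\frac n2,\ \frac n2+\frac14\Big),$$

and merging the right pair costs at most $n/2$. So FTL merges the right pair, and pays at least $1/2$ on the next point. The right merge now costs at least $\frac{n+1}2-\frac1{2(n+1)}\ge\frac n2+\frac14$. So FTL merges the left pair, and pays at least $1/4$ on $u_2$.

Stop at $T=3N+1$. The optimal clusters are $\{u_1\},\{u_2\},\{u_3,u_4\}$, so the stream is round robin. The regret is at least $\frac34(N-2)-\frac N2$ units.

(b) Take $s'=s$. Present $u_1,\dots,u_4$, followed by $N$ blocks of nine steps. Each block presents $u_1,\dots,u_4$ and then, five times, a location at distance at least $s/2$ from the algorithm's current centers.

Each location makes up at least a ninth of every prefix longer than nine, so the stream is balanced. The algorithm pays at least $5Ns^2/4$. Serving the less frequent pair from its midpoint gives $\mathrm{OPT}\le(9N+4)s^2/8$. The regret is at least $(N-4)s^2/8$. □

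# 6 Approximate Regret Minimization Using Piercing

The algorithm has two components. Exponential weights maintains a distribution over sets of $k$ grid points. A rounding step then finds one set of $m$ centers that competes with this distribution at every possible next point.

**Algorithm 1: Deterministic Clustering** (input $\alpha$ and $T$)

Let $G=\{0,1/T,\dots,1\}^d$. For $t=1,\dots,T$:

1. Let $p_t$ be the exponential weights distribution on $G^k$ after $x_1,\dots,x_{t-1}$, and put $f_t(x)=\mathbb E_{Z\sim p_t}\ell(Z,x)$.
2. Output $C_t\in G^m$ minimizing $\max_{x\in G}\big(\ell(C_t,x)-\alpha f_t(x)\big)$.
3. Receive $x_t$.

Its analysis rests on two theorems, which we state before giving their proofs.

**Theorem 6.1 (Determinization).** *Let $\alpha$ be the upper bound in Theorem 1.1(b) or (c), under the corresponding assumptions. For every random set $Z\subset[0,1]^d$ as in Section 3, there is a set $C\subset[0,1]^d$ of at most $m$ points such that*

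$$\ell(C,x)\le\alpha\,\mathbb E\,\ell(Z,x)\qquad\text{for all }x\in[0,1]^d .$$

**Theorem 6.2 (Piercing).** *Suppose $d=1$ or $\alpha\ge\alpha_0$. If a finite family of admissible balls has piercing number $\tau\ge2$, then*

$$\tau-k<\frac{\tau-1}{\alpha}. \tag{1}$$

## 6.1 Piercing on the Line

*Proof of Theorem 6.2 for $d=1$.* A family of intervals with piercing number $\tau$ contains $\tau$ disjoint intervals. Let their centers be $y_1<\dots<y_\tau$ and their radii $R_1,\dots,R_\tau$. Let $Z_i$ be the leftmost point of $Z$ nearest to $y_i$. The sequence $(Z_i)$ is nondecreasing and has at most $k$ values, so $Z_i=Z_{i+1}$ for at least $\tau-k$ indices $i$.

If $Z_i=Z_{i+1}$, then $|Z_i-y_i|+|Z_{i+1}-y_{i+1}|>R_i+R_{i+1}$. By admissibility, the left side has $L^2$ norm less than $(R_i+R_{i+1})/\sqrt\alpha$. Markov's inequality gives $\Pr[Z_i=Z_{i+1}]<1/\alpha$. Summing over the $\tau-1$ indices gives (1). □

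## 6.2 Probes and Bundles

In higher dimensions a large piercing number does not provide equally many disjoint balls, so we use a weaker form of separation. A *probe* is a pair $(y,a)$ with $y\in\mathbb R^d$ and $a>0$. Probes $(y,a)$ and $(y',a')$ are *compatible* if $\|y-y'\|^2\ge a+a'$.

**Lemma 6.3.** *Let $(y_i,a_i)$, $1\le i\le n$, be pairwise compatible probes. For every finite nonempty set $C$,*

$$\sum_{i=1}^n\frac{\ell(C,y_i)}{a_i}\ge n-|C|.$$

*Proof.* Assign each probe to a nearest center. Suppose $s\ge1$ probes are assigned to $z$. Give them weights $w_i=1/a_i$, with sum $W$. The centroid minimizes the weighted sum of squared distances, so

$$\sum_iw_i\|y_i-z\|^2\ \ge\ \frac1W\sum_{i<j}w_iw_j\|y_i-y_j\|^2\ \ge\ \frac1W\sum_{i<j}(w_i+w_j)=s-1. \tag{2}$$

Now sum over the centers. □

The proof needs compatibility only for probes assigned to the same center.

Next fix $\eta\in(0,1]$, and scan a finite family of balls in order of nondecreasing radius. A ball $B(x,R)$ joins an existing *bundle* if that bundle's *anchor* is within distance $\eta R$ of $x$. Otherwise it starts a new bundle, with anchor $x$ and radius $R$. This gives bundles $K_1,\dots,K_n$, with anchors $o_i$ and radii $R_1\le\dots\le R_n$, such that

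$$\|o_i-o_j\|>\eta R_j\qquad(i<j). \tag{3}$$

In particular, the probes $(o_i,\eta^2R_i^2/2)$ are pairwise compatible. Every ball of $K_i$ contains the *core* $Q_i=B(o_i,(1-\eta)R_i)$, so $\tau\le n$.

**Lemma 6.4.** *Write $\beta=\beta_{k,m}$. If $\alpha=2\beta$ or $\alpha=(\sqrt\beta+\sqrt2)^2$, then every finite family of admissible balls has $\tau\le m$.*

*Proof.* For $\alpha=2\beta$, take $\eta=1$. If there were $m+1$ anchors, Lemma 6.3 with $C=Z$ would give $m+1-k<2(m+1)/\alpha$ after taking expectations. This is false.

For the second value take $\eta=\sqrt{2/\alpha}$, so that $(1-\eta)^2\alpha=\beta$. The probes $(o_i,a_i)$ with $a_i=R_i^2/\alpha$ are pairwise compatible. By admissibility, some outcome $C$ of $Z$ has $\sum_i\ell(C,o_i)/a_i<n$.

Suppose $C$ misses $v$ cores. Each of these contributes at least $\beta$ to the sum. By Lemma 6.3, the other terms contribute at least $n-v-k$ in total. Hence $v<k/(\beta-1)=m+1-k$. Adding the $v$ anchors to $C$ gives at most $m$ points that meet every core. □

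## 6.3 Approximate Regret Bound

We now combine the components, assuming the case of Theorem 6.2 proved in Section 7.

*Proof of Theorem 6.1.* Every finite admissible family has $\tau\le m$. In case (c) this is Lemma 6.4. In case (b), $\tau\ge m+1$ and (1) would give the contradiction

$$k>1+(\tau-1)(1-1/\alpha)\ge1+m(1-1/\alpha_{k,m})=k .$$

For $x$ in the box and $\varepsilon>0$, the ball around $x$ with squared radius $\alpha\mathbb E\,\ell(Z,x)+\varepsilon$ is admissible. So any finitely many of these balls can be pierced by $m$ points, which we may project onto the box. By compactness of $([0,1]^d)^m$, one $m$-tuple pierces all of them. □

*Proof of Theorem 1.1(b) and (c).* Rounding either a point or a set of centers to $G$ changes the loss by at most $d/T$. By Theorem 6.1, the minimum in step 2 is at most $d/T$. Hence $\ell(C_t,x_t)\le\alpha f_t(x_t)+(2+\alpha)d/T$.

With $N$ experts and losses in $[0,d]$, suitably tuned exponential weights has total weighted average loss at most that of the best expert plus $d\sqrt{T\ln N/2}$, on every sequence [12, Theorem 2.2]. Here $N=(T+1)^{kd}$, and the best expert has loss at most $\mathrm{OPT}+d$. Thus

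$$L_T\le\alpha\Big(\mathrm{OPT}+d+d\sqrt{kdT\ln(T+1)/2}\Big)+(2+\alpha)d .$$

Each step can be carried out by enumeration in $T^{O(md)}$ operations. □

# 7 The Exact Piercing Bound

This section proves Theorem 6.2 for $\alpha\ge\alpha_0$ in every dimension. We may assume that no ball of the family contains another, since deleting the larger one does not change $\tau$. Form the bundles with $\eta=10^{-5}$.

A ball $B(x,R)\in K_i$ contains $B(o_i,(1-\eta)R)$, and it does not properly contain $B(o_i,R_i)$. Therefore

$$R_i\le R\le(1+2\eta)R_i,\qquad\|x-o_i\|\le2\eta R_i. \tag{4}$$

So a bundle consists of nearly identical balls. The difficulty is that a much smaller bundle can lie inside some of them and outside others.

A center serving $K_i$ may move anywhere in $Q_i$. For $i\ne j$, let $c_{ij}$ be the point at distance $(1-\eta)R_i$ from $o_i$ in the direction of $o_j$.

**Lemma 7.1.** *If $Q_i\cap Q_j=\emptyset$ and $B(y,R)\in K_j$ does not contain $c_{ij}$, then $\|y-o_i\|\ge R+0.99R_i$.*

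*Proof.* Let $u$ be the unit vector from $o_i$ towards $o_j$, and $v$ the unit vector from $c_{ij}$ towards $y$. Since the cores are disjoint, $o_j-c_{ij}$ is a positive multiple of $u$, of length more than $(1-\eta)R_j$. By (4), $\langle u,v\rangle\ge1-3\eta$. Hence

$$\|y-o_i\|\ge\langle y-o_i,v\rangle\ge R+(1-\eta)(1-3\eta)R_i .\qquad\square$$

We treat the cases $\tau=n$ and $\tau<n$ separately.

## 7.1 When Every Bundle Needs a Center

Suppose $\tau=n$. Then the cores are pairwise disjoint. For $j\ge3$, the $n-1$ points $c_{ij}$ with $i\ne j$ pierce all bundles other than $K_j$. So they all miss some ball $B(y_j,R_j')\in K_j$. By Lemma 7.1, for $i<j$ and every $y$ within $6\eta R_i$ of $o_i$,

$$\|y_j-y\|^2\ge(R_j'+0.98R_i)^2\ge R_j'^2+R_i(1.96R_j+0.96R_i). \tag{5}$$

In particular, the probes $(y_j,R_j'^2)$ for $j\ge3$ are pairwise compatible.

To get $n-1$ rather than $n$ on the right of (1), we make the two smallest bundles share one unit of weight. Write the balls of $K_1\cup K_2$ as $B(x_b,r_b)$. They have no common point, because $\tau=n$. Let $c$ minimize $\max_b\|c-x_b\|^2/r_b^2$, and let the minimum be $\mu^2>1$.

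At a minimum, zero is a convex combination of the gradients of the active terms. So there is a probability vector $(p_b)$, supported on balls with $\|c-x_b\|=\mu r_b$, such that the weights $w_b=p_b/r_b^2$ satisfy

$$\sum_bw_b(x_b-c)=0,\qquad\sum_bw_b\|x_b-c\|^2=\mu^2>1. \tag{6}$$

From now on $b$ ranges over this support. For $i=1,2$ put $W_i=\sum_{b\in K_i}w_b$ and $F_i=\sum_{b\in K_i}w_br_b$.

Let $u_b$ be the unit vector from $c$ towards $x_b$. Within $K_i$, the points $x_b$ are at most $4\eta R_i$ apart and at least $R_i$ from $c$, so their unit vectors differ by at most $4\eta$. Thus $\sum_{b\in K_i}w_br_bu_b$ has length between $(1-4\eta)F_i$ and $F_i$. By (6), these two sums are opposite. So $F_1$ and $F_2$ are positive, and each is at least $1-4\eta$ times the other.

By (4), $1=\sum_bw_br_b^2\le(1+2\eta)(F_1R_1+F_2R_2)$ and $F_i\le(1+2\eta)R_iW_i$. It follows that

$$1/W_i\le1.01\,R_i(R_1+R_2)\qquad(i=1,2).$$

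Together with (5), this gives:

$(\ast)$ If $i\in\{1,2\}$ and $\|y-o_i\|\le6\eta R_i$, then $(y,1/W_i)$ is compatible with $(y_j,R_j'^2)$ for every $j\ge3$.

**Lemma 7.2.** *Every nonempty set $C$ of at most $k$ centers satisfies*

$$\sum_bw_b\,\ell(C,x_b)+\sum_{j\ge3}\frac{\ell(C,y_j)}{R_j'^2}\ge n-k .$$

*Proof.* Assign each $x_b$ and each $y_j$ to a nearest center, and put $W_j=1/R_j'^2$ for $j\ge3$.

Suppose first that all the $x_b$ have the same center. We repeat (2) at that center. By (6), the pairs $(b,b')$ contribute $(W_1+W_2)\mu^2\ge W_1+W_2$ to the sum over pairs. By $(\ast)$, for fixed $i\in\{1,2\}$ and $j\ge3$, the pairs $(b,j)$ with $b\in K_i$ contribute at least $W_i+W_j$. So (2) holds with $K_1$ and $K_2$ counted as two probes of weights $W_1$ and $W_2$. Summing over the centers gives the claim.

Otherwise there are $b_1\in K_1$ and $b_2\in K_2$ with different centers. For $i=1,2$, move $x_{b_i}$ towards its center by $4\eta R_i$, stopping if the center is reached, and call the result $y_i$. This center remains nearest to $y_i$. Also $\|y_i-o_i\|\le6\eta R_i$, and $\ell(C,y_i)\le\ell(C,x_b)$ for all $b\in K_i$.

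The left side of the lemma is therefore at least $\sum_{i=1}^nW_i\,\ell(C,y_i)$. All pairs of the probes $(y_i,1/W_i)$ are compatible, except possibly the first two, and these have different centers. So the proof of Lemma 6.3 applies. □

Take $C=Z$ and take expectations. Admissibility gives

$$n-k<\frac{\sum_bp_b+n-2}{\alpha}=\frac{n-1}{\alpha},$$

which is (1).

## 7.2 The Sweep

Suppose now that $\tau<n$. We build a piercing set that saves some number $e$ of centers. We then build $n$ compatible probes whose total weight exceeds $n$ by only $O(e)$.

Process the bundles in order. A processed bundle $i$ is in one of three states:

- It is *free* if it has a center at $o_i$.
- It is *frozen* if it has a center in $Q_i$ that will never move again.
- It is *absorbed* if it has no center and is pierced by frozen centers.

**Algorithm 2: Step $j$ of the Sweep**

1. If $Q_j$ meets $Q_i$ for some free $i$, move the center of one such $i$ to a common point. Freeze $i$ and absorb $j$.
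2. Otherwise let $I_j$ be the set of free $i$ with $\|o_i-o_j\|\le(1+4\eta)R_j+R_i/2$. Call $j$ *wide* if two anchors of $I_j$ are more than $R_j/20$ apart. Put $M_j=\emptyset$ if $j$ is wide, and $M_j=I_j$ if not. If the frozen centers together with the points $c_{ij}$, $i\in M_j$, pierce $K_j$, then move the center of each $i\in M_j$ to $c_{ij}$, freeze these bundles, and absorb $j$.
3. Otherwise *open* $j$. Make it free, and record a *witness* $B(y_j,R_j')\in K_j$ that contains none of the points tried in rule 2.

Let $e$ be the number of absorbed bundles. The final centers pierce the whole family, so $\tau\le n-e$.

If $i\in I_j$, then $Q_i$ and $Q_j$ are disjoint. Comparing with the definition of $I_j$ gives

$$R_i\le11\eta R_j. \tag{7}$$

If $j$ is opened and not wide, and $i$ is free at the start of step $j$, then

$$\|y_j-o_i\|\ge R_j'+R_i/2. \tag{8}$$

This follows from Lemma 7.1 when $i\in I_j$, and from (4) otherwise.

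Call a bundle *regular* if it is opened and never frozen by rule 1. At most $2e$ bundles are not regular. Rule 1 and (7) give the following property.

**(P)** If $i<j$, $i$ is regular and $j$ is opened, then either $Q_i\cap Q_j=\emptyset$, or $i$ is frozen before step $j$ and $R_i\le11\eta R_j$.

When $j$ is absorbed we create at most two *marks*, each consisting of a point and a scale. One is $(o_j,R_j)$. If any bundles are frozen in that step, the other is $(o_i,R_j)$ for one such bundle $i$. There are at most $2e$ marks, and they have the following property.

**(M)** If $i<j$ and $i$ is not free at the start of step $j$, then some mark $(p,s)$ has $R_i\le s\le R_j$ and $\|o_i-p\|\le s/20$.

## 7.3 Structural Properties

**Lemma 7.3.** *For every point $p$ and every $r>0$, at most 17 regular bundles $j$ have $r\le R_j<2r$ and $\|o_j-p\|\le1.3R_j$.*

*Proof.* By (P), such bundles have disjoint cores. Their radii are within a factor of two, so

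$$\|o_i-o_j\|^2\ge(1-\eta)^2(R_i+R_j)^2\ge1.79(R_i^2+R_j^2).$$

If there are $q$ of them, apply Lemma 6.3 to the probes $(o_j,1.79R_j^2)$ and $C=\{p\}$. This gives $1.69q/1.79\ge q-1$, so $q\le17$. □

For regular $j$, we measure the effect of nearby absorptions by

$$\delta_j=\max\big\{\min(1,s/R_j):\ (p,s)\text{ is a mark},\ \|o_j-p\|\le1.3R_j,\ s\le2R_j/\eta\big\},$$

with $\delta_j=0$ if there is no such mark.

A mark of scale $s$ affects only radii in the ranges $[2^ts,2^{t+1}s)$ with $t\ge-18$. By Lemma 7.3, it contributes at most $17(18+\sum_{t\ge0}2^{-t})=340$ in total. Hence

$$\sum_j\delta_j\le680e. \tag{9}$$

Wide bundles need not satisfy (8). We will charge them to bundles that have room to spare. Call an opened bundle $j$ a *sink* if every earlier anchor is more than $1.2R_j$ from $o_j$. By (7), a sink has $I_j=\emptyset$, so it is not wide. Let $\sigma$ be the number of sinks.

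**Lemma 7.4.** *At most $264(\sigma+2e)$ regular bundles are wide.*

*Proof.* Let $S$ consist of the anchors of the sinks and the points of the marks, so $|S|\le\sigma+2e$.

We first show by induction that every opened $j$ has a point of $S$ within $2R_j$ of $o_j$. This is clear for sinks. Otherwise some $i<j$ has $\|o_i-o_j\|\le1.2R_j$. If $i$ is not free at the start of step $j$, use (M). If it is free, the two cores are disjoint, so $R_i\le R_j/4$, and we apply the induction hypothesis to $i$.

Now let $j$ be regular and wide. Apply the previous paragraph to two bundles of $I_j$ whose anchors are more than $R_j/20$ apart. By (7), we obtain two points of $S$ that are more than $R_j/32$ apart and both within $1.01R_j$ of $o_j$. Call this pair the *edge* of $j$.

Let $N(r)$ be the least number of parts in a partition of $S$ into sets of diameter at most $r$. Fix $r=2^t$, and let $q_t$ be the number of regular wide bundles with $r\le R_j<2r$. Take a partition attaining $N(r/32)$. Each of the $q_t$ edges joins two different parts. Applying Lemma 7.3 to any point of a part shows that the part meets at most 17 of these edges.

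So the edges contain a matching of size at least $q_t/33$ on the parts. Merging matched parts leaves all diameters below $8r$. Therefore

$$q_t\le33\big(N(2^{t-5})-N(2^{t+3})\big).$$

Summing over $t\in\mathbb Z$ gives at most $33\cdot8\,|S|$. □

## 7.4 Combining the Components

Call a bundle *light* if it is regular and $\delta_j\le1/100$, and *heavy* otherwise. By (9), the number $h$ of heavy bundles is at most $68002e$. For heavy $j$, set $y_j=o_j$ and $R_j'=R_j$, replacing the earlier values if $j$ had a witness.

Give each bundle the probe $(y_j,a_j)$, where $a_j=\theta_jR_j'^2$ and

$$\theta_j=\begin{cases}\eta^2/4&\text{if $j$ is heavy},\\ 1.1&\text{if $j$ is a light sink},\\ 1-4\delta_j-10\eta&\text{if $j$ is light and wide},\\ 1-4\delta_j&\text{otherwise.}\end{cases}$$

In every case $B(y_j,R_j')$ is admissible, $\|y_j-o_j\|\le2\eta R_j$, and $a_j\le1.11R_j^2$.

**Lemma 7.5.** *These $n$ probes are pairwise compatible.*

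*Proof.* Let $i<j$ and $D=\|o_i-o_j\|$.

*Case 1: both bundles are heavy.* The claim follows from (3).

*Case 2: $i$ is light and $j$ is heavy.* We first show that $D\ge1.3R_i$.

If $j$ is absorbed and $D<1.3R_i$, then (3) gives $R_j\le2R_i/\eta$. The mark $(o_j,R_j)$ would then force $\delta_i=1$, a contradiction.

If $j$ is opened, use (P). Disjoint cores give $D\ge2(1-\eta)R_i$. In the other alternative, the frozen center of $i$ lies outside the witness of $j$, hence outside $Q_j$. So $D\ge(1-\eta)R_j-R_i\ge1.3R_i$.

Together with (3), this yields

$$a_i+a_j\le\Big(\frac{1.11}{1.69}+\frac14\Big)D^2\le(0.99D)^2\le\|y_i-y_j\|^2 .$$

*Case 3: $j$ is light and $D>1.2R_j$.* If $i$ is heavy or $R_i\le R_j/2$, then

$$a_i+a_j\le1.39R_j^2\le(1.19R_j)^2\le\|y_i-y_j\|^2 .$$

Otherwise $i$ is regular and $R_i>R_j/2$, so the cores are disjoint by (P). Then

$$\|y_i-y_j\|^2\ge(1-3\eta)^2(R_i+R_j)^2\ge1.7(R_i^2+R_j^2)\ge a_i+a_j .$$

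In the remaining cases $j$ is light and $D\le1.2R_j$, so $j$ is not a sink.

*Case 4: $i$ is not free at the start of step $j$.* The mark given by (M) lies within $1.25R_j$ of $o_j$, so $R_i\le\delta_jR_j$. The ball $B(o_i,R_i)$ contains a center frozen before step $j$, and the witness of $j$ misses that center. Hence $\|y_i-y_j\|\ge R_j'-2R_i\ge(1-2\delta_j)R_j'$, and

$$\|y_i-y_j\|^2\ge(1-4\delta_j)R_j'^2+4\delta_j^2R_j'^2\ge a_j+a_i .$$

*Case 5: $i$ is free at the start of step $j$.* If $j$ is not wide, (8) gives

$$\|y_i-y_j\|^2\ge(R_j'+0.49R_i)^2\ge R_j'^2+1.2R_i^2\ge a_j+a_i .$$

If $j$ is wide, we use only that the cores are disjoint:

$$\|y_i-y_j\|^2\ge(1-3\eta)^2(R_i+R_j)^2\ge(1-10\eta)R_j'^2+2R_i^2\ge a_j+a_i .\qquad\square$$

*Proof of Theorem 6.2 when $\tau<n$.* Lemmas 6.3 and 7.5 and admissibility give

$$n-k<\frac1\alpha\sum_j\frac1{\theta_j}.$$

There are at least $\sigma-h$ light sinks, and each has $1/\theta_j=1-1/11$. For the other light bundles we use $1/(1-x)\le1+1.1x$, valid for $0\le x\le0.05$. By Lemma 7.4,

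$$\sum_j\frac1{\theta_j}\le n+\frac{4h}{\eta^2}+4.4\sum_j\delta_j+11\eta\cdot264(\sigma+2e)-\frac{\sigma-h}{11}.$$

The coefficient of $\sigma$ is negative, since $11\cdot264\,\eta<1/11$. By (9) and the bound on $h$, the sum is at most $n+Ae$ with $A=3\cdot10^{15}$.

Let $g=n-\tau$, so that $g\ge\max(e,1)$. Since $\alpha\ge\alpha_0\ge A+2$,

$$\tau-k=n-k-g<\frac{\tau+(A+1)g}{\alpha}-g\le\frac{\tau-g}{\alpha}\le\frac{\tau-1}{\alpha}.\qquad\square$$

# 8 Conclusion

## 8.1 Summary

For $k\ge2$, the guarantees of [1] cannot be derandomized, even with unlimited running time. Every deterministic algorithm with $k$ centers loses a factor of $k$. This factor is attained on the line, and in all dimensions when $k\ge\alpha_0$. With $m$ centers the answer is $m/(m-k+1)$, on the line or whenever this ratio is at least $\alpha_0$. For $k=3$, separation together with uniform $3$-balance is not enough to give a deterministic algorithm sublinear regret.

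## 8.2 Comparison with Previous Work

The order $\Theta(k)$ is to be expected from [6, 7]. Their greedy rounding adapts to squared distances, and the first bound of Lemma 6.4 is such an adaptation, giving $2k+2$. Their uniform metric example, realized as a regular simplex with unrestricted centers, gives $(k+1)/2$.

These arguments leave a factor of four. Theorem 1.1(a) and (c) close it asymptotically in $k$, and part (b) gives the exact value in its range. That value, $k$, is strictly below the lower bound of $k+1$ that holds in general finite metrics.

## 8.3 Extensions

**Small k.** We do not know whether $\alpha^*(k,k,d)=k$ for all $k$ and $d$. For two centers in the plane our bounds are $2$ and $6$. The proof uses the threshold $\alpha_0$ only in the case $\tau<n$. We make no claim that the paging formula persists in high dimension when $m$ is much larger than $k$.

**Running Time and the Additive Term.** Algorithm 1 is exponential in $md$. It would be useful to know whether the factor $k$ can be attained in polynomial time, and whether the additive term can be made smaller than $\sqrt T$ at that factor.
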